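# Rationality and Transcendence of Learning Coefficients at Infinite Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Sergeant-Perthuis, Tsigaridas and Tsukahara computed exact learning coefficients $\lambda_L$ of a two-parameter polynomial neural network that repeats one weight matrix $L$ times, with activation $x\mapsto x^r$. All their values fit a geometric law in $L$. We ask what the depth law is for an arbitrary weight matrix. The limit $\Lambda=\lim r^L\lambda_L$ exists whenever the network never vanishes identically. We prove that $\Lambda$ is rational for every such network of width two and every $r\ge2$. For $r=2$ this is sharp: we give an explicit network of width three whose constant $\Lambda$ is transcendental. For every $r$, at some fixed width, no algorithm can distinguish the networks that obey the geometric law from those with transcendental $\Lambda$.

## 1 Introduction

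**Learning coefficients:** In a singular statistical model, the complexity penalty in the log marginal likelihood is given by a real log canonical threshold (RLCT) [Wat09]. This number is always rational. For polynomials in two parameters, [STT26] gives an algorithm that computes it exactly.

**Repeated weights and depth:** The main application in [STT26] is a polynomial neural network (PNN) whose $L$ layers share one $2\times2$ matrix. The computations reach depth at most five, and they all agree with

$$\lambda_L=\frac{\lambda_1}{1+r+\dots+r^{L-1}}.\tag{1}$$

We call (1) the *geometric law*. The degree of the input polynomial grows exponentially with $L$, so a formula of this kind is the only practical way to reach deep networks. This suggests a question. Does every network with repeated weights have such a law, and does the rationality of learning coefficients survive at infinite depth?

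**Our Contribution:** We answer this question in terms of the *depth constant* $\Lambda=\lim r^L\lambda_L$.

- At width two, (1) can fail, but $\Lambda$ is always rational (Theorem 2.5).
- At width three and $r=2$, $\Lambda$ can be transcendental. In our example, $1/\lambda_L$ satisfies no linear recurrence (Theorem 2.6).
- For every $r$ there is a fixed width at which the validity of (1) is undecidable, and so is the rationality of $\Lambda$ (Theorem 3.1).

We also prove the formula observed in [STT26] for all $L$ and $r$ (Section 4).

**Notation.** We fix $r\ge2$ and write $[L]_r=1+r+\dots+r^{L-1}$. The map $\sigma$ raises each coordinate to the power $r$, and powers of maps denote iterates. For a valuation $v$ and a vector, matrix or polynomial map $F$, we write $v(F)$ for the least valuation of a coefficient of $F$. For maps with integral coefficients, a bar denotes reduction to the residue field.

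### 1.1 Background

Let $W\in\mathbb R[\theta_1,\theta_2]^{n\times n}$ with $W(0)=0$. We do not require $W$ to be symmetric. The network of width $n$ and depth $L$ is

$$f_L=F^{L-1}\circ W,\qquad F=W\circ\sigma .$$

We assume that no $f_L$ vanishes identically, which is automatic if $\det W\not\equiv0$.

Consider Gaussian regression with true parameter $0$ and an input density with finite moments. The Kullback–Leibler distance $\frac12\mathbb E\|f_L(x)\|^2$ is a positive definite quadratic form in the coefficients of $f_L$. It is therefore bounded above and below by constant multiples of the sum $H_L(\theta)$ of their squares. The local learning coefficient is

$$\lambda_L=\operatorname{RLCT}_0(H_L)=\sup\{s:\ H_L^{-s}\text{ is integrable near }0\}.$$

The maps $f_L$ and $F^L=f_L\circ\sigma$ have the same coefficients, so we work with $F^L$.

### 1.2 Prior Work

Learning coefficients of networks with independent layers are computed in [Aoy24] in the linear case and studied in [Gra26] for PNNs. For PNNs with repeated weights, we know only of the computations in [STT26].

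Our proofs use non-archimedean dynamics, where the limit $G(v)=\lim r^{-L}v(F^L)$ is, up to sign, a local canonical height [CS93] at a generic input. At width two, and for the discrete valuation of a one-parameter family, its rationality can be deduced from [Ben05, DF16, DM]. See also [Tru14] for polynomials. The normal form in Theorem 2.4 is modeled on the hole-avoiding pairs of [DM]. At special inputs, such heights can be irrational even for quadratic maps [DG], and the related growth rate of the Lyapunov exponent can be transcendental [Lya26].

These results do not determine the nature of $\Lambda$. It is a supremum over a continuum of valuations, and the optimal one need not be discrete. We therefore treat all finitely generated value groups. The star-shaped periodic tree in our proof is due, over Puiseux series, to Kiwi [Kiw] for $r=2$ and to Nie and Pilgrim [NP] in general. We rederive it over the fields we need. Pulling it back is a version of the Branner–Hubbard puzzle [BH92]. Lemma C.4 is a real analogue of a result of Favre and Jonsson [FJ05], proved with the multiplicity count that gives uniqueness of the normalizing series in [STT26].

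Transcendental growth constants of algebraic maps occur in [BDJ20] by a different mechanism. Ours is a non-archimedean version of Bowen's attracting heteroclinic cycle [Tak94]. Simulating machines by recurrent networks is a classical idea [SS95].

## 2 Theoretical results

We first express $\Lambda$ through valuations and then state the main theorems with sketches. Complete proofs are in Appendices B and C.

### 2.1 Preliminaries: Valuations and Depth Constants

**Definition 2.1.** For $P\in\theta_1\mathbb R[[\theta_1]]$ and real $s\ge1$, let $v_{P,s}$ be the monomial valuation giving weight $1$ to $\theta_1$ and weight $s$ to $\theta_2-P(\theta_1)$. It depends only on the terms of $P$ of degree less than $s$. Let $\mathcal V$ consist of these valuations and those obtained by exchanging $\theta_1$ and $\theta_2$. We put $A(v)=1+s$.

**Proposition 2.2** ([PSS99], see [CGP13, (1.5)]). *For a nonzero real analytic germ $f$ with $f(0)=0$,*

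$$1/\operatorname{RLCT}_0(f)=\sup_{v\in\mathcal V}v(f)/A(v).$$

The cited statement takes the supremum of the Newton distance over these coordinate systems. The Newton distance is $\sup_{s>0}v_{P,s}(f)/(1+s)$, and the weights $s<1$ are covered by exchanging the variables.

**Proposition 2.3** (Depth constant). *The limits $G(v)=\lim r^{-L}v(F^L)$, for $v\in\mathcal V$, and $\Lambda=\lim r^L\lambda_L$ exist, and*

$$\frac1{2\Lambda}=\sup_{v\in\mathcal V}\frac{G(v)}{A(v)}.\tag{2}$$

*We have $0<\Lambda\le(r-1)\lambda_1$, with equality if and only if (1) holds for all $L$. If $\det W\not\equiv0$, then*

$$0\le G(v)-r^{-L}v(F^L)\le r^{-L}A(v)\operatorname{ord}_0(\det W),\tag{3}$$

*and hence $1/\lambda_L=r^L/\Lambda+O(1)$.*

### 2.2 Main Results

At width two, all cancellations in all layers are controlled by a finite amount of data.

**Theorem 2.4.** *Let $v$ be a nontrivial real valuation on a field $K$, with residue characteristic zero and finitely generated value group. Extend it to $\bar K$. Let $W\in GL_2(K)$ and $F=W\circ\sigma$. Then there are $j\ge0$, $p\ge1$, $U\in GL_2(\bar K)$ and $\alpha,\beta\in\bar K^*$ such that*

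$$\Psi=\alpha^{-1}UF^pU^{-1}\quad\text{and}\quad Y=\beta^{-1}UF^j$$

*have integral coefficients and $\bar\Psi^k\circ\bar Y\ne0$ for all $k\ge0$. For any such data,*

$$G(v)=r^{-j}\Big(v(\beta)+\frac{v(\alpha)}{r^p-1}\Big).\tag{4}$$

*Sketch of proof.* The map $F$ induces a map of the Berkovich line with two critical points. If no such data exist, the orbit of the Gauss point branches off the critical segment at infinitely many points of a bounded interval. The distances between these points lie in the value group, and we show that they are rational multiples of a single length. They thus lie in a cyclic group, which is impossible.

**Theorem 2.5** (Width two). *For every $r\ge2$ and every network of width two, $\Lambda$ is rational.*

*Sketch of proof.* The supremum in (2) is attained at some $v_{P,s}$ with $s\le\infty$. If $s$ is rational or infinite, (4) gives the result. If $s$ is irrational, the data of Theorem 2.4 persist for nearby weights. Then $G$ is affine near $s$, and the maximum is also attained at a rational weight.

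One more neuron changes the answer. Put $t=\theta_1^2+\theta_2^2$ and $c=1-t$, and let

$$W=\begin{pmatrix}1+c&1&2\\1-c&1&2\\1&0&1\end{pmatrix}
\begin{pmatrix}t&0&0\\0&t^5&0\\0&0&t^3\end{pmatrix}
\begin{pmatrix}2c-2&2c+2&4c(1-c^2)\\0&0&4c\\1&-1&-4c\end{pmatrix}.\tag{5}$$

Its determinant is $32c^3t^9$.

Define integers $n_j$ as follows, starting from $n_1=1$. Apply $(a,b)\mapsto(a+\min(a,b)+2,\,b-1)$ repeatedly to $(0,n_j)$ until $b=0$, and set $n_{j+1}=a+1$. This gives $1,3,10,57,\dots$. Put $N_0=0$ and $N_j=N_{j-1}+5+2n_j$.

**Theorem 2.6** (Width three). *For $r=2$ and the matrix (5),*

$$\Lambda=\frac{12}{56-\Sigma},\qquad \Sigma=\sum_{j\ge0}2^{-N_j}=1+2^{-7}+2^{-18}+2^{-43}+2^{-162}+\cdots.$$

*The number $\Sigma$ is a Liouville number, so $\Lambda$ is transcendental. The sequence $1/\lambda_L$ satisfies no linear recurrence with constant coefficients.*

*Sketch of proof.* The layer map exchanges a line and a conic in $\mathbb P^2$. A generic input spirals toward their union and spends longer and longer times near their two intersection points. Each passage along the line contributes one term to $\Sigma$.

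## 3 No exact algorithm decides the depth law

When $W$ has rational coefficients, the algorithm of [STT26] computes each $\lambda_L$. A failure of (1) can therefore always be detected at some finite depth. Its validity cannot be certified in general.

**Theorem 3.1.** *For every $r\ge2$ there are a width $n$ and a computable sequence of matrices $W_e\in\mathbb Q[\theta_1,\theta_2]^{n\times n}$, $e\in\mathbb N$, each of which satisfies exactly one of the following:*

1. *the geometric law (1) holds for all $L$;*
2. *$\Lambda$ is transcendental.*

*No algorithm decides, given $e$, which case occurs.*

The proof stores the counters of a machine as orders of vanishing in $\theta_1$. It is given in Appendix D.

## 4 Application to polynomial models

### 4.1 A criterion for the geometric law

**Proposition 4.1.** *Suppose that $W(\theta)$ takes values in a closed cone $\mathcal C$ of real matrices, and that $(M\circ\sigma)^L\not\equiv0$ for every nonzero $M\in\mathcal C$ and every $L$. Then (1) holds.*

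*Proof.* As a function of the matrix, $H_L$ is homogeneous of degree $2[L]_r$ and positive on the compact unit sphere of $\mathcal C$. Hence it is comparable to $H_1^{[L]_r}$. ∎

To check the hypothesis, we use the following identity for a matrix $\mathbf a\mathbf b^T$ of rank one:

$$F^L(x)=\mathbf a\,(\mathbf b\cdot\sigma\mathbf a)^{[L-1]_r}\,(\mathbf b\cdot\sigma x)^{r^{L-1}}.\tag{6}$$

### 4.2 Examples

**The network of [STT26].** Here $W_{11}=\theta_1+\theta_2$, $W_{12}=W_{21}=\theta_1^2$ and $W_{22}=\theta_2^2$, with $\lambda_1=3/4$. Take $\mathcal C$ to be the symmetric matrices with $M_{12},M_{22}\ge0$. If a nonzero $M\in\mathcal C$ gave a vanishing network, then by (6) we would have $M=\pm\mathbf a\mathbf a^T$ with $a_1^{r+1}+a_2^{r+1}=0$. This forces $M_{12}=-M_{22}\ne0$, which is impossible. Hence

$$\lambda_L=\frac{3(r-1)}{4(r^L-1)}\qquad\text{for all }L\text{ and }r.$$

The three entries left open in [STT26, Table 1], at $(L,r)=(5,3),(4,4),(5,4)$, are $3/484$, $3/340$ and $3/1364$.

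**A symmetric network that breaks the law.** Take $r=2$, $t=\theta_1^2+\theta_2^2$ and $W=t\begin{pmatrix}1+t&-1\\-1&1\end{pmatrix}$. Then

$$F^2(x,y)=t^4(x^2-y^2)\,(3x^2-y^2,\ 2x^2)+O(t^5).$$

The leading map is dominant, so $G(\operatorname{ord}_t)=4/3$ and $\Lambda=3/8$. The geometric law would give $1/2$.

**The transcendental network.** For (5), the recursion in Appendix C.3 gives the following values, and $\Lambda\approx0.21821$.

| $L$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $1/\lambda_L$ | 2 | 12 | 30 | 66 | 142 | 286 | 582 | 1166 | 2340 |

## 5 Discussion

**Extrapolation in depth:** In the network (5), the integer $1/\lambda_{L+1}-2/\lambda_L$ alternates between two values over arbitrarily long ranges of depths, yet the pattern breaks infinitely often. Exact values at many consecutive depths can thus suggest a false law.

**Higher activation degrees:** We have located the smallest width with an irrational depth constant only for $r=2$. For $r\ge3$, our results show that this width is finite and at least three. We do not know whether it equals three.

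**More parameters:** Theorem 2.4 applies to quasi-monomial valuations in any number of parameters. Our proof that the supremum in (2) is attained is two-dimensional, so we do not claim Theorem 2.5 beyond two parameters.

## A Geometry of the Berkovich line

Let $K$ be as in Theorem 2.4, with $|\cdot|=e^{-v}$. Let $\mathsf P$ be the Berkovich projective line over the completion of $\bar K$. We use the following standard facts [BR10].

The space $\mathsf P$ is a tree. The complement $\mathbb H$ of its classical points carries a Möbius-invariant path metric $d$. The points with at least three directions are those of *type II*. They form the $GL_2(\bar K)$-orbit of the *Gauss point* $\zeta$, and the midpoint of two of them is again of type II. The other interior points of segments are of type III. We write $\pi_Z$ for the projection onto a closed subtree $Z$.

An *open ball at* a point $x$ of type II or III is a component of $\mathsf P\setminus\{x\}$, and we identify it with a direction at $x$. A *closed ball* is the complement of an open ball.

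A nonconstant rational map $\phi$ preserves types. It sends an open ball at $x$ either onto an open ball at $\phi(x)$ or onto $\mathsf P$. At a fixed point of type II it acts on directions by its reduction, called the *tangent map*, whose degree is the local degree. A fixed point of type III has local degree one.

From now on $\phi$ is the map induced by $F$, which is $z^r$ followed by a Möbius map. Put $R=[0,\infty]$ and $V=\phi(R)$, and note that $\zeta\in R$. In residue characteristic zero we have the following.

**(A1)** We have $\phi^{-1}(V)=R$, and $\phi:R\to V$ is a bijection multiplying distances by $r$. The local degree is $r$ on $R$ and one elsewhere. The preimage of an open ball disjoint from $V$ consists of $r$ disjoint open balls, each mapped isometrically onto it.

**(A2)** Consequently, for $u\in R\cap\mathbb H$ and any $x$, the segment $[u,x]$ maps homeomorphically onto $[\phi u,\phi x]$. For $x\in\mathbb H$,

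$$d(\phi u,\phi x)=d(u,x)+(r-1)\,d(u,\pi_Rx).$$

## B Deferred Proofs of Subsection 2.1

*Proof of Proposition 2.3.* Put $g_L(v)=v(F^L)$ and $h_L=1/(2\lambda_L)$. Squares of real initial forms cannot cancel, so $v(H_L)=2g_L(v)$ for $v\in\mathcal V$. Proposition 2.2 gives $h_L=\sup g_L/A$.

From $F^{L+M}=F^L\circ F^M$ we get $g_{L+M}\ge g_L+r^Lg_M$. In particular $g_L/r^L$ is increasing. Every nonzero polynomial satisfies $v_{P,s}(f)\le s\operatorname{ord}_0f$, so $g_L\le A\,[L]_r\deg W$. Thus both limits exist and $\Lambda>0$. Exchanging the suprema over $L$ and $v$ gives (2).

The same inequality gives $G\ge g_L/(r^L-1)\ge g_1/(r-1)$. Hence

$$\frac1{2\Lambda}\ge\frac{h_L}{r^L-1}\ge\frac{h_1}{r-1}.$$

The middle term tends to the left one, which proves the assertion about (1).

Finally, $(\det W)\,\sigma(F^L)=\operatorname{adj}(W)F^{L+1}$. By Gauss's lemma, $g_{L+1}\le rg_L+v(\det W)$. Summing over the depths from $L$ on gives (3). ∎

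## C Deferred Proofs of Main Results

### C.1 Proof of Theorem 2.4

Write $\zeta_j=\phi^j(\zeta)$. We say that the orbit is *trapped* if some $\zeta_j$ satisfies one of these conditions:

1. it is periodic;
2. it lies in a closed ball $B$ with type II boundary such that $\phi^p(B)\subset B$ for some $p\ge1$;
3. it lies in an open ball at a periodic type II point, and no iterate of that ball is $\mathsf P$.

Three lemmas show that the orbit is always trapped.

**Lemma C.1.** *Let $B\supset V$ be a closed ball with $\phi(B)\subset B$, whose boundary point is of type II and is not fixed. Then the orbit is trapped.*

*Proof.* Let $E=\mathsf P\setminus B$. By (A1), its preimage consists of $r$ open balls $E_i\subset E$, and $\partial E_i\ne\partial E$. For $x\in E_i\cap\mathbb H$,

$$d(\phi x,\partial E)=d(x,\partial E_i)=d(x,\partial E)-d(\partial E_i,\partial E).$$

So the orbit cannot stay in $E$, and condition 2 holds. ∎

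The map $\phi^{-1}\circ\pi_V$ contracts $R\cap\mathbb H\cong\mathbb R$ by the factor $1/r$. Let $u$ be its fixed point, and put

$$w=\phi(u)=\pi_V(u),\qquad\ell=d(u,w).$$

**Lemma C.2.** *Suppose that the orbit is not trapped. Then:*

*(a) $\ell>0$, the midpoint $m$ of $[u,w]$ is fixed, and $u$ has period $q\ge2$.*

*(b) $S=\bigcup_{i<q}\phi^i[m,u]$ is a star with center $m$ and $q$ legs of length $\ell/2$, which $\phi$ permutes cyclically and isometrically. It meets $R$ only at $u$.*

*(c) Every component of $\mathsf P\setminus S$ attached at a point $x\ne u$ maps onto a component attached at $\phi(x)$.*

*(d) The tangent map of $\phi^q$ at $u$ fixes the direction of $m$, with multiplier $1$.*

*Proof.* **Step 1: the fixed midpoint.** If $w=u$, this fixed point has local degree $r$, so it is of type II. It is its own only preimage, so condition 1 or 3 holds. Thus $\ell>0$. The point $w$ has two directions along $V$ and a third toward $u$. Hence $w$, $u$ and $m$ are of type II.

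Let $E$ be the open ball at $w$ containing $u$. It misses $V$, so its preimage consists of open balls $E_1,\dots,E_r$ at $u$. If none contains $w$, they all lie in $E$, and Lemma C.1 applies to $\mathsf P\setminus E$. So we may assume $w\in E_1$. The map $\phi:E_1\cup\{u\}\to E\cup\{w\}$ is an isometry.

The closed ball $B=\{x:m\in[u,x]\}$ contains $V$. For $x\in B$, the point of $[w,\phi x]$ at distance $\ell/2$ from $w$ is $\phi(m)$. If $\phi(m)\neq m$, then $m\notin[w,\phi x]$, so $\phi x\in B$ and Lemma C.1 applies. Therefore $\phi(m)=m$. The tangent map $g$ at $m$ is Möbius, and it sends the direction of $u$ to that of $w$.

**Step 2: the periodic tree.** If the direction of $u$ is not periodic under $g$, put $\eta=m$ and $q=1$.

Otherwise let $q\ge2$ be its period. Then $g^q$ has at least three fixed points and is the identity. All other open balls at $m$ lie in $E_1$, so $\phi^q$ is an isometry on $[m,u]$. It fixes a maximal segment $[m,\eta]$ with $\eta\ne m$. The point $\eta$ is either $u$ or a branch point, so it is of type II.

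In both cases put $S=\bigcup_{i<q}\phi^i[m,\eta]\subset E_1\cup\{u\}$. Then $\phi(S)=S$. Since $\phi$ is injective on $E_1\cup\{u\}$, we obtain:

$(*)$ Every component of $\mathsf P\setminus S$ contained in $E_1$ maps isometrically onto a component of $\mathsf P\setminus S$.

**Step 3: the multiplier.** Let $h$ be the tangent map of $\phi^q$ at $\eta$, and suppose $q\ge2$. Choose a coordinate in which $\eta$ and $m$ correspond to the discs $|z|\le1$ and $|z|\le\varepsilon<1$. By $(*)$, $\phi^q$ preserves $|z|$ on the annulus $\varepsilon<|z|<1$.

Thus $\psi=\phi^q(z)/z-1$ has no pole on this annulus, and $\log|\psi|$ is convex and nonpositive on $[m,\eta]$. It is negative at $m$ because $g^q$ is the identity. So it is negative on $[m,\eta)$. The reduction $h(z)/z-1$ of $\psi$ therefore vanishes at $z=0$. This says that $h$ fixes the direction of $m$ with multiplier $1$.

**Step 4: $\eta=u$.** Suppose not. Let $D$ and $D'$ be the components of $\mathsf P\setminus S$ containing $u$ and $w$. They are attached at $\eta$ and $\phi(\eta)$, and every component other than $D$ lies in $E_1$.

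The direction $D$ is not periodic under $h$. For $q=1$ this is the definition. For $q\ge2$, the map $h$ is Möbius with a fixed point of multiplier $1$, and it moves $D$ by maximality of $\eta$. It is thus conjugate to a nonzero translation in characteristic zero. By $(*)$, all iterates of $D'$ are therefore components different from $D$.

If the orbit met $S$ or eventually avoided $D$, it would be trapped by $(*)$. So it visits $D$ infinitely often, and hence never enters $D'$. Steps outside $D$ preserve the distance to $S$. If $x\in D\cap\mathbb H$ and $\phi x\notin D'$, then $\phi x\in E$ and $[w,\phi x]$ meets $S$. Hence

$$d(\phi x,S)\le d(\phi x,w)=d(x,u).$$

Also $x\notin E_1$, since $\phi$ maps $E_1\cap D$ into $D'$. So $d(x,u)=d(x,S)-d(\eta,u)$. The distance to $S$ thus drops by a fixed amount infinitely often, which is impossible.

Hence $\eta=u$, and Steps 1–3 give (a)–(d). ∎

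**Lemma C.3.** *The orbit is trapped.*

*Proof.* Suppose not, and use Lemma C.2. Call the points $\phi^i(u)$ *tips*. Put

$$T_k=\phi^{-k}(S),\qquad T=\bigcup_kT_k,\qquad\pi_k=\pi_{T_k}.$$

By (A2), the $T_k$ are increasing finite subtrees containing $u$, and $\phi\circ\pi_{k+1}=\pi_k\circ\phi$. We have $\phi^{-1}(T)=T$. By (c), a component of $\mathsf P\setminus S$ that is not attached at a tip misses $T$.

**Step 1: the orbit runs through distinct ends of $T$.** Points of $T$ are preperiodic, so $\zeta_j\notin T$. If $\pi_k(\zeta_j)$ were eventually constant in $k$, the open ball at that point containing $\zeta_j$ would miss $T$. So would its iterates, and condition 3 would hold. Hence

$$[u,\zeta_j]\cap T=[u,y_j),\qquad y_j=\lim_k\pi_k(\zeta_j),\qquad\phi(y_j)=y_{j+1}.$$

In particular every $\pi_0(\zeta_j)$ is a tip. So, for fixed $k$, the points $\pi_k(\zeta_j)$ lie in the finite set of $k$-th preimages of tips.

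The $y_j$ are distinct. Indeed, suppose that $y_j$ has period $p$. If it were of type III, its cycle would avoid $R$. Then $\phi^p$ would be an isometry near $y_j$ preserving the direction of $u$. It would fix points of $T\setminus S$, although all such points eventually enter $S$. So $y_j$ is of type II. By (A2), $\phi^p$ maps the closed ball $\{x:y_j\in[u,x]\}$ into itself, and condition 2 holds.

**Step 2: $R\cap T=[u,y_0)$.** The tangent map $h$ of $\phi^q$ at $u$ has degree $r$, and its critical points are the two directions along $R$. Embed a finitely generated field of definition of $h$ in $\mathbb C$. By Fatou's theorem [Mil06, §10], a fixed point of multiplier $1$ attracts a critical orbit that never lands on it. So by (d), one of the two critical directions never reaches the direction of $m$.

An open ball at $u$ maps onto an open ball at $w$. Unless $h$ sends its direction to that of $m$, this image is a component of $\mathsf P\setminus S$. By (c), it then returns to an open ball at $u$ without meeting $S$. Therefore one of the two critical directions misses $T$. Since $\zeta\in R$, the other contains $(u,y_0)$, and the claim follows.

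**Step 3: $T$ has a single scale.** Call a point of $T$ a *vertex* if its orbit contains $u$ or $m$.

Every branch point $x$ of $T$ is a vertex. Indeed, if $x\ne u$, then $\phi(x)$ is again a branch point. This is clear for $x\notin R$. For $x\in R$, Step 2 shows that both directions along $R$ meet $T$, and these two and any third direction have distinct images. Finally, a branch point of $T$ lying on $S$ is $m$ or a tip.

We claim that $d(u,x)\in\mathbb Q\ell$ for every vertex $x\in T_k$, and argue by induction on $k$. The case $k=0$ is clear. For $k\ge1$, the vertex $\phi(x)\in T_{k-1}$ projects to $u$, $m$ or $w$ on $[u,w]$. Hence $d(w,\phi x)\in\mathbb Q\ell$. If $x\in R$, then $d(u,x)=d(w,\phi x)/r$, as required. Otherwise $\pi_R(x)$ is $u$ or a branch point. It is thus a vertex in $T_k\cap R$, a case just treated, and (A2) finishes the induction.

**Step 4: discreteness.** For $j\ge1$ let $b_j=\pi_R(\zeta_j)$. If $b_j\notin T$, then $[u,b_j]\cap T$ equals both $[u,y_j)$ and $[u,y_0)$, contrary to Step 1. So $b_j\in[u,y_0)$. The path from $u$ to $\zeta_j$ leaves $R$ at $b_j$ and continues in $T$. Therefore $b_j$ is $u$ or a branch point, and $d(b_i,b_j)\in\mathbb Q\ell$ by Step 3.

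On the other hand, $b_j$ corresponds to the disc centered at $0$ of radius $e^{-\gamma}$, where $\gamma$ is the difference of the valuations of the two components of $F^j$. So $d(b_i,b_j)$ lies in the value group $\Gamma$ of $K$. The group $\Gamma\cap\mathbb Q\ell$ is cyclic, and the $b_j$ lie in the bounded segment $[u,\zeta]$. They therefore form a finite set, contained in some $T_k$.

Since $\phi$ is an isometry on each $[b_j,\zeta_j]$, we get for all $i\ge0$

$$d(\pi_{k+i}\zeta_1,\ \pi_{k+i+1}\zeta_1)=d(\pi_k\zeta_{1+i},\ \pi_{k+1}\zeta_{1+i}).$$

By Step 1, the right side takes finitely many values and the left side is nonzero infinitely often. The sum over $i$ therefore diverges. But it is at most $d(u,\zeta_1)<\infty$, a contradiction. ∎

*Proof of Theorem 2.4.* Take $j$ and a period $p$ from the trapping condition. Let $U$ move the periodic point, or the boundary of the ball, to the Gauss point. Choose $\alpha,\beta$ so that $v(\Psi)=v(Y)=0$.

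Under condition 1, both $\bar\Psi$ and $\bar Y$ induce nonconstant maps of $\mathbb P^1$, so no composition vanishes.

Under condition 2, arrange that $B$ is the closed unit disc. The map induced by $\Psi$ has no pole in $B$ and is bounded by $1$ there. So the second component of $\bar\Psi(x,y)$ is a nonzero multiple of $y^{r^p}$. The second component of $\bar Y$ is nonzero because $\zeta_j\in B$. Hence so is that of $\bar\Psi^k\circ\bar Y$.

Under condition 3, $\bar Y$ is a nonzero form times a constant vector $\mathbf a$ representing the ball. If $\bar\Psi(\mathbf a)=0$, the ball contains a zero and a pole of the map induced by $\Psi$, so its image is $\mathsf P$. Thus $\bar\Psi(\mathbf a)\ne0$. This vector represents the image ball, and we continue by induction.

Finally, for any data as in the theorem,

$$UF^{j+kp}=\alpha^{(r^{kp}-1)/(r^p-1)}\,\beta^{r^{kp}}\,\Psi^k\circ Y,\qquad v(\Psi^k\circ Y)=0.$$

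Since $v(F^{L+1})-r\,v(F^L)$ is bounded, the limit $G(v)$ exists, and this identity gives (4). ∎

### C.2 Proof of Theorem 2.5

Put $\rho(P,s)=G(v_{P,s})/(1+s)$. It is continuous in $s$, because $v_{P,s}\le v_{P,s'}\le(s'/s)v_{P,s}$ on polynomials when $s\le s'$.

**Lemma C.4.** *After possibly exchanging the variables, there are a single series $P$ and a nondecreasing sequence $k_i\geq 1$ such that $\rho(P,k_i)\to1/(2\Lambda)$.*

*Proof.* We first show that

$$\rho(P,k)\ge\min\{\rho(P,s),\rho(Q,s')\},\qquad k=\min\{s,s',\operatorname{ord}(P-Q)\}.\tag{7}$$

Since $v_{P,k}=v_{Q,k}$, we may assume $k<s$ and $k<s'$. Write $Q-P=a\theta_1^k+\cdots$ and $y=\theta_2-P$.

Let $f$ be a nonzero polynomial and $\nu=v_{P,k}(f)$. Let $\mu$ and $\mu'$ be the multiplicities of $y$ and $y-a\theta_1^k$ in the initial form of $f$. Then $k(\mu+\mu')\le\nu$. By symmetry we may assume $\mu\le\nu/(2k)\le\nu/(1+k)$. This gives

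$$v_{P,s}(f)\le\nu+(s-k)\mu\le\nu\,\frac{1+s}{1+k}.$$

So the analogue of (7) holds for every $f$. Taking $f=H_L$ and letting $L\to\infty$ proves (7).

Now choose $(P_i,s_i)$ with $\rho(P_i,s_i)\to1/(2\Lambda)$, and put

$$k_i=\inf\{s_j,\ \operatorname{ord}(P_j-P_{j'}):\ j,j'\ge i\}.$$

By (7) and continuity, $\rho(P_i,k_i)\ge\inf_{j\ge i}\rho(P_j,s_j)$. The $k_i$ are nondecreasing, and the truncations of the $P_i$ below degree $k_i$ are compatible. Let $P$ have these truncations. ∎

*Proof of Theorem 2.5.* If $\det W\equiv0$, write $W=\mathbf a\mathbf b^T$ with polynomial vectors. By (6),

$$G(v)=\frac{v(f)}{2r(r-1)},\qquad f=(\mathbf b\cdot\sigma\mathbf a)^2\,\|\mathbf b\|^{2(r-1)}.$$

So $\Lambda=r(r-1)\operatorname{RLCT}_0(f)$ is rational.

Suppose $\det W\not\equiv0$. Let $K=\mathbb C(\theta_1,\theta_2)$, and take $P$ and $s=\lim k_i$ from Lemma C.4.

**Case $s=\infty$.** For a polynomial $f$, let $v(f)$ be the exponent of the prime $\theta_2-P$ in $f\in\mathbb C[[\theta_1,\theta_2]]$. Then $v_{P,k}(f)/(1+k)\to v(f)$ as $k\to\infty$. The uniform bound (3) lets us exchange the limits in $k$ and $L$, so $1/(2\Lambda)=G(v)$. In particular $v$ is nontrivial on $K$. It takes integer values, so $G(v)$ is rational by (4).

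**Case $s\in\mathbb Q$.** Here $1/(2\Lambda)=G(v_{P,s})/(1+s)$, which is rational by (4).

**Case $s$ irrational.** Truncate $P$ to a polynomial and put $v=v_{P,s}$. Its value group is $\mathbb Z+s\mathbb Z$, and both $K$ and $\bar K$ have residue field $\mathbb C$. Take data from Theorem 2.4, and regard $\Psi_0=\bar\Psi$ and $Y_0=\bar Y$ as maps over $\mathbb C\subset K$. Choose $N\ge1$ and Laurent monomials $\alpha_0,\beta_0$ in $\theta_1$ and $\theta_2-P$ such that $v(\alpha^N)=v(\alpha_0)$ and $v(\beta^N)=v(\beta_0)$.

Consider the statement that there exist an invertible $U$ and nonzero $\alpha,\beta$ satisfying these two equalities together with

$$v(\alpha^{-1}UF^pU^{-1}-\Psi_0)>0,\qquad v(\beta^{-1}UF^j-Y_0)>0.$$

This is a first-order statement about $(\bar K,v)$ with parameters in $K$. Algebraically closed, nontrivially valued fields eliminate quantifiers in the language of rings with the relation $v(x)\le v(y)$ [Rob56]. So the statement is equivalent, independently of the valuation, to a Boolean combination of finitely many inequalities $v(f)\le v(f')$ with $f,f'\in K$.

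For $f\in K^*$, the function $s'\mapsto v_{P,s'}(f)$ is affine with integer coefficients near the irrational number $s$. Each inequality therefore keeps its truth value near $s$. So the statement holds for any extension of $v_{P,s'}$ to $\bar K$ when $s'$ is close to $s$.

The resulting data have the same reductions $\Psi_0$ and $Y_0$, so (4) applies to them. It gives $G(v_{P,s'})=a+bs'$ with fixed $a,b\in\mathbb Q$. The function $(a+bs')/(1+s')$ has a local maximum at $s>1$, so it is constant. Thus $1/(2\Lambda)=a\in\mathbb Q$. ∎

### C.3 Proof of Theorem 2.6

**A change of coordinates.** Treat $t$ as an indeterminate, let $v=\operatorname{ord}_t$, and put $\kappa=1-c^2=2t-t^2$. Let $M$ be the first factor in (5), which is invertible over $\mathbb R[[t]]$. Expanding the squares gives $F\circ M=M\circ(4ct^3\Phi)$, where

$$\Phi(x,y,z)=\Big(t^{-2}\big[(y+2z)^2+\kappa z(2x+z)\big],\ \ t^2(x+z)^2,\ \ xy-z^2\Big).$$

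The polynomial $H_L$ is a unit times $(\theta_1^2+\theta_2^2)^{2v(F^L)}$. Hence

$$\frac1{2\lambda_L}=v(F^L)=3(2^L-1)+\nu_L,\qquad\nu_L=v(\Phi^L).\tag{8}$$

**Positivity.** Let $Q=xy-z^2$. Factoring a difference of squares gives

$$Q\circ\Phi=z(2x+z)\big[(2x+y+3z)(y+z)+\kappa(x+z)^2\big].\tag{9}$$

Order $\mathbb R((t))$ by leading coefficients. By (9), $\Phi$ preserves the cone where $x,y,z,Q>0$. The valuation of a sum of positive elements is the least of their valuations, so no cancellation occurs in what follows.

For a point of the cone, put

$$\nu=\min\{v(x),v(y),v(z)\},\qquad a=v(z)-\nu,\qquad b=v(Q)-2\nu.$$

Since $xy=z^2+Q$, the pair $(v(x)-\nu,\,v(y)-\nu)$ is $(0,\min(2a,b))$ or $(\min(2a,b),0)$. Call these states $X(a,b)$ and $Y(a,b)$. They coincide when $a=0$ or $b=0$.

**Transitions.** Rescale so that $\nu=0$. By the formulas for $\Phi$ and $Q\circ\Phi$, the valuations of $(x,y,z,Q)$ at the image are

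$$\begin{aligned}
\text{from }Y(a,b):&\quad\big(-2,\ \ 2+2\min(a,b),\ \ b,\ \ a+\min(a,b)\big),\\
\text{from }X(a,b)\text{ with }a,b\ge1:&\quad\big(\min(2b,a+1)-2,\ \ 2,\ \ b,\ \ a+1\big).
\end{aligned}$$

Label a step by $e$ if it replaces $\nu$ by $2\nu+e$. For $b\ge1$ we obtain the *short block*

$$Y(a,b)\xrightarrow{-2}X\big(b+2,\ a+\min(a,b)+4\big)\xrightarrow{2}Y\big(a+\min(a,b)+2,\ b-1\big).$$

For $b=0$ we obtain the *long block*

$$Y(a,0)\xrightarrow{-2}X(2,a+4)\xrightarrow{1}X(a+3,1)\xrightarrow{0}X(1,a+4)\xrightarrow{0}X(a+4,2)\xrightarrow{2}Y(0,a+1).$$

Every point of the cone with real coordinates starts in state $Y(0,0)$ with $\nu=0$. These points form an open subset of $\mathbb R^3$, so their common value of $\nu$ after $L$ steps is $\nu_L$. The orbit consists of a long block, $n_1$ short blocks, a long block, $n_2$ short blocks, and so on. The long blocks start at the depths $N_j$.

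**The limit.** Put $\omega=\nu-2/3$. A short block sends $\omega$ to $4\omega$, and a long block sends it to $32\omega-4/3$. So $\omega/2^L$ is unchanged across a short block and drops by $2^{-N_j}/24$ across the long block starting at $N_j$. By (8),

$$\frac1{2\Lambda}=3-\frac23-\frac\Sigma{24}=\frac{56-\Sigma}{24}.$$

After $i$ short blocks from $Y(0,n_j)$, we have $a\ge i$ and $b=n_j-i$. Therefore

$$n_{j+1}\ge1+2n_j+\sum_{i<n_j}\min(i,n_j-i)\ge2n_j+n_j^2/4.$$

It follows that $N_j\le9n_j$ and $N_{j+1}\ge n_j^2/2$ for $j\ge1$. So $N_{j+1}/N_j\to\infty$, and $\Sigma$ is a Liouville number.

If the integers $1/\lambda_L$ satisfied a linear recurrence with constant coefficients, their generating function would lie in $\mathbb Q(z)$. Then $1/\Lambda=\lim_{z\uparrow1/2}(1-2z)\sum_Lz^L/\lambda_L$ would be rational, a contradiction. ∎

## D Deferred Proofs of Algorithmic Results

*Proof of Theorem 3.1.* **The machine.** A counter machine has finitely many states and finitely many counters with values in $\mathbb N$. In one step it changes its state and adds $-1$, $0$ or $1$ to each counter, according to the state and to which counters are zero. There is a fixed machine whose halting problem, with input $e$ in the first counter, is undecidable [Min67].

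Modify it so that, instead of halting, it sets a counter to $2$ and squares it forever. Between squarings it visits a new *marked* state for one step. Let $\mathcal T$ be the set of times spent in that state. Squaring $k$ by repeated addition takes $\Theta(k^2)$ steps. So $\mathcal T$ is empty if the original machine does not halt, and otherwise its $j$-th element is $\Theta(2^{2^j})$.

**A polynomial simulation.** Let $X=(X_0,X_1,\dots)$ be the network inputs. Let $v$ be the $t$-adic valuation on $\mathbb Q(X)(t)$, with valuation ring $\mathcal O$. A vector $x=(s_1,\dots,u_1,\dots)$ over $\mathcal O$ *encodes* a configuration if:

- $s_i\equiv1\pmod t$ for the current state $i$, and $s_i\equiv0\pmod t$ for the others;
- $u_j\in t^{c_j}(1+t\mathcal O)$, where $c_j$ is the value of counter $j$.

Modulo $t$, such a vector lists the bits that determine the next step. Choose integer polynomials $P_i$ and $P_{j,\epsilon}$ that agree on bit vectors with the indicators of "the next state is $i$" and "counter $j$ changes by $\epsilon$". Define a map $\mu$ by

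$$s_i\mapsto P_i(x),\qquad u_j\mapsto u_j\sum_{\epsilon=-1}^1t^\epsilon P_{j,\epsilon}(x)^3.$$

The terms with a false indicator lie in $t^2\mathcal O$. So $\mu$ sends an encoding to an encoding of the next configuration.

Choose $\Delta=r^p\ge\deg\mu+2$ with $p\ge2$, and let $s_*$ be the coordinate of the marked state. The map

$$\hat\mu(x_0,x)=x_0^\Delta\,\big(t+(1-s_*/x_0)^2\big)\,\big(1,\mu(x/x_0)\big)$$

is homogeneous of degree $\Delta$, with coefficients in $t^{-1}\mathbb Z[t]$. If $x$ is an encoding, $\hat\mu$ sends $x_0(1,x)$ to $x_0'(1,\mu(x))$. Here $v(x_0')-\Delta v(x_0)$ is $1$ in the marked state and $0$ otherwise.

**The network.** The $r$-th powers of rational linear forms span all forms of degree $r$. Applying this $p$ times, we can write

$$\hat\mu=B_p\circ\sigma\circ B_{p-1}\circ\cdots\circ\sigma\circ B_0.$$

For $i<p$, the matrix $B_i$ is rational, has first row $(1,0,\dots,0)$, and takes values in a space $V_i$. The entries of $B_p$ lie in $t^{-1}\mathbb Q[t]$.

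Let $\mathbf a$ be the exact encoding of the initial configuration, with entries $0$, $1$ and $t^e$. Define a block matrix $J$ on $\mathbb R\oplus V_0\oplus\dots\oplus V_{p-1}$ as follows. It sends the first basis vector to $B_0(1,\mathbf a)\in V_0$. It maps $V_{i-1}$ to $V_i$ by $B_i$ for $0<i<p$, and $V_{p-1}$ to $V_0$ by $B_0B_p$. Put

$$k=e+2,\qquad C=\operatorname{diag}(1,t^k,\dots,t^k),\qquad W_e=(\theta_1\theta_2)^{k+1}\,C^{-1}JC^r\big|_{t=\theta_1}.$$

This matrix is polynomial and vanishes at the origin. Its size does not depend on $e$.

Let $Z_L=(J\circ\sigma)^L(CX)$. Its first coordinate is zero for $L\ge1$, so $F^L=(\theta_1\theta_2)^{(k+1)[L]_r}\theta_1^{-k}Z_L$. Thus $H_L$ is a unit times a monomial, and

$$\frac1{2\lambda_L}=(k+1)[L]_r+\max\{0,\ v(Z_L)-k\}.\tag{10}$$

**The valuations.** Call the block $V_{(L-1)\bmod p}$ of $Z_L$ *active*. For $L\ge1$, the active block and the inactive blocks evolve separately.

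The inactive blocks have valuation at least $rk-1\ge3$ at depth one. Each layer takes a lower bound $\nu$ to $r\nu-1$, so their valuation is at least $2r^{L-1}$ at depth $L$.

The active block of $Z_1$ is $X_0^rB_0(1,\mathbf a)+O(t^{rk-1})$. Hence that of $Z_{1+p}$ is

$$B_0\big(X_0^{r\Delta}\hat\mu(1,\mathbf a)+O(t^{rk-2})\big).$$

At time one, all counters are at most $e+1$, and $rk-2\ge e+2$. So the vector in parentheses is $x_0(1,x)$, where $x_0$ is a unit and $x$ encodes the configuration at time one. From then on, every $p$ layers apply $\hat\mu$ exactly. The active block of $Z_{1+pi}$ therefore has valuation

$$\sum_{\tau\in\mathcal T,\ \tau<i}\Delta^{i-1-\tau}<\Delta^i.$$

This is smaller than the valuation of the inactive blocks, so it equals $v(Z_{1+pi})$. In particular no $F^L$ vanishes.

If $\mathcal T$ is empty, the first coordinate of the active block is a unit at every depth. Then (10) gives $\lambda_L=1/(2(k+1)[L]_r)$, which is the geometric law. Otherwise (10) gives

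$$\frac1{2\Lambda}=\frac{k+1}{r-1}+\frac1r\sum_{\tau\in\mathcal T}\Delta^{-1-\tau}.$$

The last sum is a Liouville number, so $\Lambda$ is transcendental and (1) fails. Deciding between the two cases would decide whether the original machine halts on $e$. ∎
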